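# Polynomial-Cost Policy Evaluation with Recursive Optimized Certainty Equivalents on Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive optimized certainty equivalents (OCEs) give a time-consistent model of risk in Markov decision processes. Apart from the mean and the entropic risk, they cannot be evaluated by averaging over trajectories. Known guarantees for evaluating even one fixed policy grow with the number of states or exponentially with the horizon $H$. We show that neither dependence is necessary. For total rewards in $[0,1]$ and any smooth utility with positive slope and negative curvature, we estimate the value to accuracy $\varepsilon$ with $H^{1+o(1)}\varepsilon^{-C}$ simulator calls, where $C$ depends only on the utility. The state space and the dynamics are arbitrary, and the result covers the recursive mean-variance model. We also show that smoothness is the dividing line. A jump in the curvature of the utility at zero forces $H^{\Omega(\log\log H)}$ calls at accuracy $1/H$, and a kink forces $e^{\Omega(\sqrt H)}$ calls at constant accuracy.

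## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by a criterion that accounts for the variability of outcomes. A time-consistent way to do this is to apply a one-period risk measure at every step of the Bellman recursion (Ruszczyński, 2010; Bäuerle and Glauner, 2022). Xu, Gao and He (2023) took this risk measure to be an optimized certainty equivalent (OCE), a family that includes entropic risk, conditional value-at-risk (CVaR) and mean-variance. They proved regret bounds for tabular Markov decision processes (MDPs) and left large or continuous state spaces for future work.

In this paper we study the most basic task in that direction: estimating the value of a given policy with a simulator. For a risk-neutral agent the task is easy. Averaging $O(\varepsilon^{-2})$ trajectories costs $O(H\varepsilon^{-2})$ simulator calls, whatever the state space. The same holds for entropic risk, whose recursion collapses to one exponential moment.

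For other OCEs the value depends on when uncertainty is resolved, and not only on the law of the total reward (cf. Kupper and Schachermayer, 2009). The available general methods either sample every state or build a scenario tree that branches at every step. So it has been unclear whether a criterion as simple as recursive mean-variance can be evaluated in a large MDP at all.

We show that it can. Our algorithm, OCE-NB (Newton–bisection), uses $H^{1+o(1)}\varepsilon^{-C}$ simulator calls for every utility that satisfies a smoothness condition. It needs no function approximation and no assumption on the dynamics. Its dependence on the horizon matches that of plain Monte Carlo up to the factor $H^{o(1)}$.

Our starting point is the change of measure with which Xu et al. (2023) linearize the OCE. Iterating it gives Newton's method, which needs about $\log\log(1/\varepsilon)$ rounds. A direct simulation of one round calls the previous round at all $H$ steps of a trajectory, and this leads to a superpolynomial cost. We avoid it with three ingredients.

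(a) In exponential coordinates, a smooth OCE agrees with the expectation up to third order. Only steps at which the value jumps need a correction, and their expected number does not grow with $H$.

(b) A randomized bisection with restarts samples these jumps without bias, using only polylogarithmically many value estimates in $H$. It accounts for jumps that are rare, and for jumps that are later cancelled on the same trajectory.

(c) Euler summation turns samples of single jumps into an estimate under the changed measure.

We complement the upper bound with two lower bounds. Within a natural class of piecewise smooth utilities, evaluation has polynomial cost if and only if the utility is twice differentiable at zero.

### 1.1 Related Work

Guarantees for general recursive risk measures are mostly tabular. Du et al. (2023), Xu et al. (2023) and Liang and Luo (2024) bound the regret. Mortensen and Talebi (2026) study discounted recursive OCEs with a generative model and identify the learnable utilities. All these bounds grow with the number of states. The difficulty of evaluating a fixed policy is also known in risk-averse multistage programming (Kozmík and Morton, 2015).

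Bounds that are free of the state space go back to sparse sampling (Kearns et al., 2002), whose cost is exponential in the horizon. Syed and Wang (2023) and Şen et al. (2026) use multilevel Monte Carlo to obtain the rate $\varepsilon^{-2}$ for smooth nested expectations of fixed depth. Their estimators branch at every stage, so the cost still grows exponentially with the depth. Beck et al. (2020) obtain polynomial cost for nested expectations that discretize semilinear equations, where each step carries a small nonlinearity. In our problem any step can be strongly nonlinear, and we do not know in advance which ones are.

We borrow several ideas.

- Policy iteration is Newton's method (Puterman and Brumelle, 1979). The closest algorithm to ours is SmoothCruiser (Grill et al., 2019), which recursively linearizes a smooth Bellman operator at a $\sqrt\varepsilon$-accurate estimate. Its guarantee is polynomial in $1/\varepsilon$ for a fixed discount factor.
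- Our norm is a discrete relative of the BMO norms used for quadratic backward equations (Kazamaki, 1994; Tevzadze, 2008). Tevzadze also increases the terminal payoff in small steps.
- The role of the behavior of a utility near zero is classical (Pratt, 1964; Segal and Spivak, 1990). See Stadje (2010) for its role in continuous-time limits.
- The simulation argument in our first lower bound follows composition arguments in query complexity (Gavinsky et al., 2019; Ben-David and Blais, 2020).

To our knowledge, the jump sampler, the resulting upper bound and the classification of utilities are new.

**Paper Organization.** Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the main results, Section 5 sketches the proof of the upper bound, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 The Optimized Certainty Equivalent

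Let $U_0$ be the class of nondecreasing, closed, concave utilities $u$ with $u(0)=0$ and $1\in\partial u(0)$. The OCE of a bounded random variable $X$ is

$$\rho(X)=\sup_{\lambda\in\mathbb R}\{\lambda+E[u(X-\lambda)]\}.\tag{1}$$

It is monotone and shift additive, it satisfies $\rho(X)\le E[X]$, and the supremum is attained between the essential infimum and supremum of $X$ (Ben-Tal and Teboulle, 2007). For $X\in[0,1]$, only the restriction of $u$ to $[-1,1]$ matters.

**Assumption 1.** On $[-1,1]$, the utility $u\in U_0$ has an $L$-Lipschitz derivative with $u'(1)>0$, and $|u'(t)-1+\beta t|\le Lt^2$ for some $\beta>0$.

When $u$ is differentiable on $[-1,1]$, we replace it outside this interval by its tangent lines at $\pm1$. The letters $c$ and $C$ denote positive constants that depend only on $u$ and may change from line to line.

### 2.2 Policy Evaluation with Recursive OCE

Consider an MDP with horizon $H$, a Borel state space, an initial state $s_1$, unknown transition kernels $P_h$ and known rewards $r_h$. The total reward of every trajectory lies in $[0,1]$. As in Xu et al. (2023), a deterministic policy $\pi$ has value $V^\pi_{H+1}=0$ and

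$$V_h^\pi(s)=r_h(s,\pi_h(s))+\rho\big(V^\pi_{h+1}(s')\big),\qquad s'\sim P_h(\cdot\mid s,\pi_h(s)).$$

A simulator call at $(h,s,a)$ returns an independent draw from $P_h(\cdot\mid s,a)$. Let $N_u(H,\varepsilon)$ be the smallest number of calls with which some algorithm estimates $V_1^\pi(s_1)$ within $\varepsilon$, with probability at least $3/4$, for every such MDP and policy. Our algorithm calls the simulator only at states it has already seen. Our lower bounds allow calls at any state.

A *node* $x$ consists of a time $t(x)\in\{0,\dots,H\}$, the state after $t(x)$ steps, and the reward collected so far. Under $\pi$ the nodes form a Markov chain $x_0,\dots,x_H$ with kernel $P$. We write $E_x$ for expectation under this chain started at $x$, and $R=R(x_H)$ for the total reward. For $\theta\in[0,1]$, define

$$W_\theta(x_H)=\theta R(x_H),\qquad W_\theta(x)=\rho(W_\theta(y)),\quad y\sim P(\cdot\mid x).$$

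Shift additivity gives $V_1^\pi(s_1)=W_1(x_0)$.

**Remark 1.** If each reward lies in $[0,1]$, we divide the rewards by $H$. Our results then apply to the utility $Hu(\cdot/H)$, and accuracy $\varepsilon$ on the original scale becomes $\varepsilon/H$. Some such normalization is needed. With a fixed entropic parameter and returns of size $H$, an event of probability $e^{-\Omega(H)}$ can change the value by $\Omega(H)$.

## 3 The OCE-NB Algorithm

The algorithm works with $Z_\theta=e^{-\beta W_\theta}$. Let $\mathcal I=[e^{-\beta}/4,2]$. For a random variable $F\in\mathcal I$, put $X=-\beta^{-1}\log F$, let $\lambda$ be optimal in (1), and define

$$\Gamma(F)=e^{-\beta\rho(X)},\qquad \omega(F)=u'(X-\lambda)\,\Gamma(F)/F.$$

Then $Z_\theta(x)=\Gamma(Z_\theta(y))$, and $\omega(F)$ plays the role of the gradient of $\Gamma$ at $F$. It does not depend on the choice of $\lambda$, since $u'(X-\lambda)$ is monotone in $\lambda$ and has mean one at every optimizer. We regard a vector in $\mathcal I^m$ as a random variable of a uniformly drawn index.

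**Rounds.** Let $\ell=\lceil\log_2H\rceil$. The constants $\eta_0,c_0,C_0,N_0$ depend only on $u$ and are fixed in Appendix B. Put $\eta_n=\eta_0$ for $n<N_0$ and $\eta_n=\eta_{n-1}^{3/2}$ for $n\ge N_0$. Set

$$\theta_n=\min\Big\{1,\frac{n+1}{N_0}\Big\},\quad \sigma_n=\eta_n^2,\quad m_n=\lceil\eta_n^{-4}\rceil,\quad \delta_n=\frac{\eta_n^5}{\ell+2},\quad d_n=\Big\lceil C_0\log\frac1{\eta_n}\Big\rceil .$$

We start from $Y_0\equiv1$. Round $n\ge0$ defines a function $Y_{n+1}$ on nodes that approximates $Z_{\theta_n}$. This function is never stored. It is the mean of a randomized procedure $\mathrm{Sample}_{n+1}$.

In round $n$, an *estimate* of $Y_i(x)$, $1\le i\le n$, is the median of $K$ averages of fresh outputs of $\mathrm{Sample}_i(x)$, projected on $\mathcal I$. The averages are long enough to give accuracy $\delta_n$. The estimate of $Y_0$ is $1$.

**Marks.** A *family* at $x$ consists of independent successors $y_1,\dots,y_{m_n}$ of $x$ and estimates $F_i$ of $Y_n(y_i)$. It is *active* if $\max_iF_i-\min_iF_i>\sigma_n$. Its marks are $g_i=\log\omega(F)_i$ if it is active, and $g_i=0$ otherwise.

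The *marked chain* moves from $x_t$ by drawing a family, setting $x_{t+1}=y_1$ and recording $G_t=g_1$. Its nodes follow $P$. With $G=\sum_{t\ge t(x)}G_t$, we define

$$Y_{n+1}(x)=E_x\big[p_n(G)\,e^{-\beta\theta_nR}\big],\qquad p_n(g)=\sum_{j=0}^{d_n}b_j\frac{g^j}{j!},\tag{2}$$

where $b_j=\Pr(\mathrm{Bin}(d_n,c_0)\ge j)$. The polynomial $p_n$ is an Euler mean of the exponential series (Hardy, 1949). By the multinomial theorem,

$$p_n(G)=\sum_{d=0}^{d_n}\ \sum_{t_1<\dots<t_d}q_d(G_{t_1},\dots,G_{t_d}),\qquad q_d(g_1,\dots,g_d)=\sum_{j_1,\dots,j_d\ge1}b_{j_1+\dots+j_d}\prod_{i=1}^d\frac{g_i^{j_i}}{j_i!},\tag{3}$$

with $q_0=1$. Simulating the marked chain would require estimates at every step. The algorithm samples only its nonzero marks.

**Tests.** Write $\mathbf Y=(Y_0,\dots,Y_n)$ and $a_j=\sigma_n/32+3j\delta_n$. Given a reference vector $\xi$, *test $j$* at a node $z$ draws a fresh estimate $\hat{\mathbf Y}(z)$. It is *positive* if $\|\hat{\mathbf Y}(z)-\xi\|_\infty\ge a_j$.

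Let $\mathcal T$ be a list of pairs (time, test index). The procedure $\mathrm{Count}(z,\mathcal T)$ simulates a fresh continuation from $z$ and applies the listed tests at the listed times. It repeats this until all tests in one attempt are positive, and returns the number of attempts.

**Algorithm 1: $\mathrm{Search}(x,[l,r])$ in round $n$, where $l=t(x)<r$.**

1. Let $\xi$ be an estimate of $\mathbf Y(x)$. Simulate $x_l=x,\dots,x_r$ and apply test $0$ at $x_r$. If it is negative, stop. Otherwise set $\mathcal T=\{(r,0)\}$.
2. For $j=1,2,\dots$, while $r-l\ge2$, let $t=\lfloor(l+r)/2\rfloor$ and apply test $j$ at $x_t$.
   - If it is negative, set $l\leftarrow t$.
   - If it is positive, run $\mathrm{Count}(x_t,\mathcal T)$ independent copies of $\mathrm{Search}(x_t,[t,r])$ and output all their edges. Then add $(t,j)$ to $\mathcal T$ and set $r\leftarrow t$.
3. Apply test $\ell+1$ at $x_r$. If it is positive, output $\mathrm{Count}(x_r,\mathcal T)$ copies of the edge $(x_l,x_r)$.

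**Algorithm 2: OCE-NB.**

*Procedure $\mathrm{Mark}(x)$ in round $n$.* If $x$ is terminal, return weight $0$. Otherwise:

1. Run $\mathrm{Search}(x,[t(x),H])$. For each output edge $(x',y')$, complete $y_1=y'$ to a family at $x'$ and draw an estimate $F_0$ of $Y_n(x')$. Let $\mathcal B=\{i\ge1:|F_i-F_0|>\sigma_n/2\}$. If $1\in\mathcal B$, place mass $|g_i|/|\mathcal B|$ on $(y_i,g_i)$ for every $i$.
2. Average the measures from $M_n$ independent runs of step 1. Return the total mass $w$ and, if $w>0$, a pair $(y,g)$ drawn from the normalized measure.

*Procedure $\mathrm{Sample}_{n+1}(x)$.*

1. Set $y^0=x$. For $d=1,\dots,d_n$, draw $(w^d,y^d,g^d)$ from $\mathrm{Mark}(y^{d-1})$. If a weight is zero, stop and omit that term and all later terms below.
2. From each $y^d$ simulate a fresh trajectory, with total reward $R^d$. Return
$$\sum_{d=0}^{d_n}q_d(g^1,\dots,g^d)\,e^{-\beta\theta_nR^d}\prod_{i=1}^d\frac{w^i}{|g^i|}.$$

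*Output.* Let $N\ge N_0$ be the first index with $\eta_N\le\beta e^{-\beta}\varepsilon/8$. Return $-\beta^{-1}\log\hat Y$, where $\hat Y$ is an estimate of $Y_N(x_0)$ with accuracy $\delta_N$.

Appendix B specifies $K$, $M_n$, the lengths of the averages, and a budget at which the algorithm is aborted.

**Remark 2.** Besides elementary operations, the algorithm multiplies polynomials of degree $d_n$ and solves the one-dimensional concave problem (1) for empirical distributions. The number of these operations obeys a bound of the same form as the number of simulator calls.

## 4 Main Results

Our first result is the upper bound.

**Theorem 1.** *Under Assumption 1 there is a constant $C$, depending only on $u$, such that the following holds for all $H\ge3$ and $0<\varepsilon\le1/16$. For every MDP and policy, OCE-NB estimates $V_1^\pi(s_1)$ within $\varepsilon$ with probability at least $3/4$, using at most*

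$$H\,\varepsilon^{-C}(\log H)^{C\log\log(1/\varepsilon)}$$

*simulator calls. In particular,*

$$N_u(H,\varepsilon)\le H\,e^{C(\log\log H)^2}\varepsilon^{-2C}=H^{1+o(1)}\varepsilon^{-2C}.$$

For the lower bounds we allow the utility to behave differently on the two sides of zero.

**Assumption 2.** The restrictions of $u\in U_0$ to $[-1,0]$ and $[0,1]$ have Lipschitz second derivatives, $u'(1-)>0$, and $\beta_\pm:=-u''(0\pm)>0$.

**Theorem 2.** *The following bounds hold for large $H$, even for finite MDPs with one action.*

*(a) Under Assumption 2, if $u$ is differentiable at $0$ and $\beta_+\ne\beta_-$, then $N_u(H,1/H)\ge H^{(1/6-o(1))\log_2\log H}$.*

*(b) Under Assumption 2, if $u$ is not differentiable at $0$, then $N_u(H,1/5)\ge e^{c\sqrt H}$. For any finite $u\in U_0$ with $u'(0+)<1<u'(0-)$, we have $N_u(H,1/5)\ge e^{cH}$.*

A utility that satisfies Assumption 2 and is twice differentiable at zero also satisfies Assumption 1. The two theorems therefore give a classification.

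**Corollary 1.** *Under Assumption 2, $N_u(H,\varepsilon)$ is bounded by a polynomial in $H$ and $1/\varepsilon$ if and only if $u$ is twice differentiable at $0$.*

**Remark 3.** The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$. Hence a near-best policy in a finite class can be found at a cost nearly linear in the size of the class. Theorem 1 also covers the risk-seeking criterion $-\rho(-X)$, by applying it to the payoff $1-R$.

### 4.1 Examples and Comparisons to Related Work

**Mean-variance model.** The criterion $E[X]-c\operatorname{Var}(X)$ is monotone on $[0,1]$-valued variables exactly when $c\le1/2$. For every $c\in(0,1/2)$, its utility $t-ct^2$ satisfies Assumption 1 with $\beta=2c$. The weights are explicit:

$$\omega=\big(1-2c(X-EX)\big)\exp\big(2c(X-EX)+2c^2\operatorname{Var}X\big).$$

To our knowledge, Theorem 1 is the first bound for this model that is both independent of the state space and subexponential in $H$. If gains and losses receive different coefficients $c_+,c_-\in(0,1/2)$, however close, Theorem 2(a) rules out polynomial cost.

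**Iterated CVaR.** For a level $\alpha\in(0,1)$ we have $u'(0+)=0$ and $u'(0-)=1/\alpha$. Theorem 2(b) gives $e^{\Omega(H)}$. The rare-event mechanism is the one behind the regret lower bound of Du et al. (2023). On a large state space, a simulator does not remove it.

**Entropic risk and divergence penalties.** For exponential utility $\omega\equiv1$ on the range of the value function, and plain Monte Carlo suffices. In general, an OCE is a worst-case expectation with a $\phi$-divergence penalty (Ben-Tal and Teboulle, 2007), and entropic risk is the Kullback–Leibler case. Theorem 1 extends efficient robust evaluation to penalties such as $\chi^2$ (mean-variance) and reverse Kullback–Leibler, where $u(t)=\kappa\log(1+t/\kappa)$ with $\kappa>1$.

### 4.2 Discussions on Tightness of the Bounds

The exponent of $H$ in Theorem 1 is optimal. Take two states, let each of the first $H-1$ transitions either keep or swap them, and reward one state at the last step. The value is the parity of $H-1$ unknown bits, so $N_u(H,\varepsilon)\ge H-1$ for $\varepsilon<1/2$.

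The exponent of $1/\varepsilon$ is large and depends on $u$. We have not tried to optimize it, and we do not claim that the algorithm is practical in its present form. We also do not claim that the rates in Theorem 2 are exact. Utilities with $u''(0)=0$ or $u'(1)=0$ are outside Theorem 1.

## 5 Proof Sketch of Theorem 1

**Step 1: A horizon-free norm.** We measure a function by its supremum plus its expected total absolute drift. This norm controls the expected sum of squared increments, with no factor of $H$. The change of measure induced by the OCE distorts such sums by only a constant factor, although its density can be exponentially large.

**Step 2: Quadratic convergence.** On active families, the marks linearize $\Gamma$. On inactive families, $\Gamma$ is replaced by the average, at a cost of $\sigma_n$ times the variance. By Step 1 both errors can be summed over time, and one round turns error $\eta$ into error $O(\eta^2)$.

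**Step 3: Jumps leave a trace.** A bounded martingale that has moved away from a reference value stays away, with a probability that does not depend on $H$. The iterate $Y_n$ is not a martingale, but it can drift only where $Y_{n-1}$ can jump. By induction, the vector $(Y_0,\dots,Y_n)$ has the same persistence property.

**Step 4: Unbiased bisection.** Bisection can miss a jump in two ways. A later checkpoint may look unchanged, or an earlier checkpoint may already look changed. Count corrects the first error by an inverse probability, which Step 3 keeps bounded. The restart corrects the second.

**Step 5: Summing the costs.** Each round uses $\mathrm{poly}(\log H,1/\eta_n)$ estimates from earlier rounds. There are $O(\log\log(1/\varepsilon))$ rounds, and the factor $H$ for simulating a path is paid only once.

## 6 Conclusion and Future Work

Recursive OCEs with smooth utilities can be evaluated on any state space at a cost nearly linear in the horizon and polynomial in the inverse accuracy. Among the piecewise smooth utilities of Assumption 2, twice differentiability at zero is exactly the condition for polynomial cost. It remains open whether the exponent of $1/\varepsilon$ can be made independent of the utility. Another direction is to use the jump sampler for policy gradients.

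## References

Bäuerle, N. and A. Glauner (2022). Markov decision processes with recursive risk measures. *European J. Oper. Res.* 296.

Beck, C., A. Jentzen and T. Kruse (2020). Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989.

Ben-David, S. and E. Blais (2020). A tight composition theorem for the randomized query complexity of partial functions. *FOCS*.

Ben-Tal, A. and M. Teboulle (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance* 17.

Du, Y., S. Wang and L. Huang (2023). Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. *ICLR*.

Gavinsky, D., T. Lee, M. Santha and S. Sanyal (2019). A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*.

Grill, J.-B., O. D. Domingues, P. Ménard, R. Munos and M. Valko (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.

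Hardy, G. H. (1949). *Divergent Series*. Oxford University Press.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.

Kearns, M., Y. Mansour and A. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kozmík, V. and D. Morton (2015). Evaluating policies in risk-averse multi-stage stochastic programming. *Math. Program.* 152.

Kupper, M. and W. Schachermayer (2009). Representation results for law invariant time consistent functions. *Math. Financ. Econ.* 2.

Liang, H. and Z.-Q. Luo (2024). Regret bounds for risk-sensitive reinforcement learning with Lipschitz dynamic risk measures. *AISTATS*.

Mortensen, O. and M. S. Talebi (2026). On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763.

Pratt, J. (1964). Risk aversion in the small and in the large. *Econometrica* 32.

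Puterman, M. and S. Brumelle (1979). On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4.

Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Math. Program.* 125.

Segal, U. and A. Spivak (1990). First order versus second order risk aversion. *J. Econ. Theory* 51.

Şen, B., Y. Hu and D. Kuhn (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

Stadje, M. (2010). Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach. *Insurance Math. Econom.* 47.

Syed, Y. and G. Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

Tevzadze, R. (2008). Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.* 118.

Xu, W., X. Gao and X. He (2023). Regret bounds for Markov decision processes with recursive optimized certainty equivalents. *ICML*; arXiv:2301.12601.

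## Appendix A: Preliminary Lemmas

Assumption 1 is in force in Appendices A and B. After the tangent extension, $u'$ is $L$-Lipschitz and lies between two positive constants. For all real $t$,

$$|u'(t)-1+\beta t|\le Ct^2,\qquad |u'(t)-1|\ge c\min\{|t|,1\}.\tag{4}$$

The second bound follows from the first and the monotonicity of $u'$.

Write $\Pi(X)=E[X]-\rho(X)\ge0$ for the risk premium. The first lemma uses only that $u'$ is Lipschitz. Its left inequality is the change-of-measure bound of Xu et al. (2023).

**Lemma 1.** *Let $X$ and $\Delta$ be bounded, let $\lambda$ be optimal for $X$, and put $\Lambda=u'(X-\lambda)$. Then $E\Lambda=1$ and*

$$0\le\rho(X)+E[\Lambda\Delta]-\rho(X+\Delta)\le\tfrac L2\operatorname{Var}\Delta,\tag{5}$$

$$|\Pi(X+\Delta)-\Pi(X)|\le L\sqrt{\operatorname{Var}X\operatorname{Var}\Delta}+\tfrac L2\operatorname{Var}\Delta.\tag{6}$$

*In particular, $\Pi(X)\le\frac L2\operatorname{Var}X$.*

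*Proof.* The identity $E\Lambda=1$ is the first-order condition. For any $\lambda'$, concavity gives $u(X+\Delta-\lambda')\le u(X-\lambda)+\Lambda(\Delta+\lambda-\lambda')$, which proves the left side of (5). For the right side, take $\lambda'=\lambda+E\Delta$ and use $u(t+s)\ge u(t)+u'(t)s-Ls^2/2$. Finally, (6) follows from (5) and $\operatorname{Var}\Lambda\le L^2\operatorname{Var}X$. ∎

The next lemma shows that $\Gamma$ is close to an expectation.

**Lemma 2.** *Let $F$ and $F'$ be random variables with values in $\mathcal I$.*

*(a) $|\log\omega(F)|\le C$ and $E|\log\omega(F)|\le C\operatorname{Var}F$.*

*(b) $|\Gamma(F')-E[\omega(F)F']|\le C\operatorname{Var}\log(F'/F)$.*

*(c) If $F$ lies in an interval of length $\sigma$, then $|\Gamma(F')-EF'|\le C\sigma\operatorname{Var}F'+C\operatorname{Var}\log(F'/F)$.*

*(d) If $\hat F$ is a vector of $m$ independent copies of $F$, then $|E\Gamma(\hat F)-\Gamma(F)|\le Cm^{-1/2}\operatorname{Var}F$.*

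*Proof.* Let $X=-\beta^{-1}\log F$ have mean $\mu$, variance $v\le C\operatorname{Var}F$ and optimizer $\lambda$. Define $X'$ in the same way, and put $\Delta=X'-X$. All these quantities are bounded by $C$.

By (4) and $E\Lambda=1$,

$$c|\mu-\lambda|\le|u'(\mu-\lambda)-Eu'(X-\lambda)|\le L\sqrt v.$$

Hence $E(X-\lambda)^2\le Cv$. Taking expectations in the first bound of (4) then gives $|\mu-\lambda|\le Cv$. Since $\Pi(X)\le Cv$, also $|\lambda-\rho(X)|\le Cv$.

(a) We have $\log\omega=[\log u'(X-\lambda)+\beta(X-\lambda)]+\beta(\lambda-\rho(X))$. The bracket is at most $C(X-\lambda)^2$ in absolute value.

(b) We have $E[\omega F']=\Gamma(F)E[\Lambda e^{-\beta\Delta}]$. Since $\Lambda$ is a bounded probability density, Taylor's formula gives $E[\Lambda e^{-\beta\Delta}]=e^{-\beta E[\Lambda\Delta]}+O(\operatorname{Var}\Delta)$. Now use (5).

(c) Integrating (4) gives $u(t)=t-\beta t^2/2+O(|t|^3)$. Since $v^{3/2}\le E|X-\mu|^3$, we obtain

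$$\rho(X)=\mu-\beta v/2+O(E|X-\mu|^3).$$

The quantity $-\beta^{-1}\log Ee^{-\beta X}$ has the same expansion. Applying this to $X'$ gives $|\Gamma(F')-EF'|\le CE|X'-EX'|^3$.

By hypothesis, $|X-\mu|\le C\sigma$. So at each point either $|X'-EX'|\le2C\sigma$ or $|X'-EX'|\le2|\Delta-E\Delta|$. This bounds the third moment by $C\sigma\operatorname{Var}X'+C\operatorname{Var}\Delta$.

(d) Let hats denote empirical quantities. By concavity in $\lambda$,

$$\hat\rho=\lambda+\hat Eu(X-\lambda)+\zeta,\qquad 0\le\zeta\le|\hat\lambda-\lambda|\,|1-\hat E\Lambda|.$$

The bound $|\mu-\lambda|\le C\sqrt v$ holds for the true and the empirical law, so $E(\hat\lambda-\lambda)^2\le Cv$. Also $E(1-\hat E\Lambda)^2\le Cv/m$. Thus $|E\hat\rho-\rho(X)|=E\zeta\le Cv/\sqrt m$ and $E(\hat\rho-\rho(X))^2\le Cv/m$. Taylor's formula for the exponential completes the proof. ∎

For a bounded function $f$ on nodes and a nonterminal node $x$, let $y\sim P(\cdot\mid x)$ and define

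$$\mathcal Df(x)=f(x)-Ef(y),\qquad \mathcal Ef(x)=E(f(y)-f(x))^2 .$$

We use the norms

$$\|f\|_\Sigma=\sup_xE_x\sum_{t=t(x)}^{H-1}|f(x_t)|,\qquad \|f\|_*=\|f\|_\infty+\|\mathcal Df\|_\Sigma .$$

**Lemma 3.**

*(a) For any times $t(x)=t_0<t_1<\dots<t_k\le H$,*
$$E_x\sum_i\big(f(x_{t_{i+1}})-f(x_{t_i})\big)^2\le\|f\|_\infty^2+2\|f\|_\infty\|\mathcal Df\|_\Sigma\le\|f\|_*^2 .$$
*The same bounds hold for $\|\mathcal Ef\|_\Sigma$.*

*(b) $\|f_1f_2\|_*\le2\|f_1\|_*\|f_2\|_*$.*

*(c) $\|Z_\theta\|_*+\|1/Z_\theta\|_*\le C$, and $\|Z_\theta-Z_{\theta'}\|_*\le C_1|\theta-\theta'|$ for a constant $C_1$.*

*Proof.* (a) Write $(b-a)^2=b^2-a^2-2a(b-a)$ for each increment. The squares telescope. The conditional mean of an increment is minus the expected sum of $\mathcal Df$ over its time interval.

(b) We have $\mathcal D(f_1f_2)=f_1\mathcal Df_2+f_2\mathcal Df_1-E[(f_1(y)-f_1(x))(f_2(y)-f_2(x))]$. Apply the Cauchy–Schwarz inequality and (a).

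(c) Since $\mathcal DW_\theta=-\Pi(W_\theta(y))\le0$, the absolute drifts telescope in expectation, and $\|W_\theta\|_*\le2$.

Let $f=W_\theta-W_{\theta'}$ and $D=\|\mathcal Df\|_\Sigma$. Monotonicity and shift additivity give $\|f\|_\infty\le|\theta-\theta'|$. By (a), $\|\mathcal EW_\theta\|_\Sigma\le4$ and $\|\mathcal Ef\|_\Sigma\le16$. So (6) gives

$$D\le4L\|\mathcal Ef\|_\Sigma^{1/2}\le4L\big(\|f\|_\infty^2+2\|f\|_\infty D\big)^{1/2}.$$

Hence $\|f\|_*\le C|\theta-\theta'|$. By (b), $\|e^\psi-1\|_*\le e^{2\|\psi\|_*}-1$ for every $\psi$. Both claims follow. ∎

The next lemma collects discrete versions of Khas'minskii's lemma and of the invariance of BMO under a change of measure (Kazamaki, 1994).

**Lemma 4.**

*(a) Let $A_t\in[0,1/4]$ be $\mathcal F_{t+1}$-measurable, with $E[\sum_{s\ge t}A_s\mid\mathcal F_t]\le1/4$ for all $t$. Then $E\exp(\sum_tA_t)\le2$.*

*(b) Let the Markov kernel $Q$ have density $q(x,y)\in[1/C,C]$ with respect to $P$. Suppose that $\chi(x)=E(q(x,y)-1)^2$ satisfies $\|\chi\|_\Sigma\le C$. Then there is $C'$, depending only on $C$, such that every bounded $f$ satisfies*
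$$\sup_xE_x^Q\sum_{t=t(x)}^{H-1}|f(x_t)|\le C'\|f\|_\Sigma .$$
*If $f$ vanishes at terminal nodes, then also $\|f\|_*\le C'\|f-Qf\|_\Sigma$.*

*Proof.* (a) We have $(\sum_t A_t)^j/j!\le\sum_{t_1\le\dots\le t_j}A_{t_1}\cdots A_{t_j}$. Since $E[\sum_{s\ge t}A_s\mid\mathcal F_{t+1}]\le1/2$, the right side has expectation at most $2^{-j}$. Sum over $j\ge0$.

(b) On $[1/C,C]$, the function $q-1-\log q$ is at most a constant times $(q-1)^2$. Hence the path laws from any node satisfy $\mathrm{KL}(P_x\|Q_x)\le C''$ for a constant $C''$. By the data-processing inequality, an event of $P_x$-probability at least $1/2$ has $Q_x$-probability at least $\kappa=e^{-2C''}/4$.

Let $\Phi<\infty$ be the supremum in the claim. Let $\tau$ be the first time $t$ with $\sum_{s\le t}|f(x_s)|>2\|f\|_\Sigma$. Markov's inequality gives $P_x(\tau=\infty)\ge1/2$. Splitting the sum at $\tau$ yields $\Phi\le2\|f\|_\Sigma+(1-\kappa)\Phi$, which proves the first claim.

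For the second, put $b=\|f-Qf\|_\Sigma$. The first claim gives $\|f\|_\infty\le2b/\kappa$. Also $|\mathcal Df|\le|f-Qf|+\sqrt{\chi\,\mathcal Ef}$. By Lemma 3(a), $D=\|\mathcal Df\|_\Sigma$ satisfies

$$D\le b+\sqrt{C(\|f\|_\infty^2+2\|f\|_\infty D)}.$$

So $D$ is at most a constant times $b$. ∎

**Lemma 5.** *For $c_0\in(0,1/2]$ there are $\varrho>1$ and $C'$, depending only on $c_0$, such that $\mathcal R(g)=e^g-p_n(g)$ satisfies*

$$|\mathcal R(g)|+|\mathcal R'(g)|\le C'\varrho^{-d_n}\big(e^{(1+c_0)g}+e^{-c_0g}\big),\qquad g\in\mathbb R.$$

*Proof.* Let $z(\zeta)=c_0\zeta/(1-(1-c_0)\zeta)$. Then $z^j$ is the generating function of the time of the $j$th success in trials with success probability $c_0$. Its coefficients up to degree $d_n$ sum to $b_j$. Hence $p_n(g)$ is the sum of the Taylor coefficients of $\zeta\mapsto e^{gz(\zeta)}$ up to degree $d_n$.

The Möbius map $z$ sends the closed unit disc to the disc with diameter $[-c_0/(2-c_0),1]$. So for some $\varrho>1$ it is analytic on $|\zeta|\le\varrho$, with $-c_0\le\operatorname{Re}z\le1+c_0$ there. Since $z(1)=1$, the remainder $\mathcal R(g)$ is the sum of the coefficients of degree greater than $d_n$. Apply Cauchy's estimate on $|\zeta|=\varrho$ to $e^{gz}$ and to $ze^{gz}$. ∎

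## Appendix B: Proof of Theorem 1

### B.1 Preparations for the Proof of Theorem 1

We first analyze an *idealized run*. In it, each estimate of $Y_i(x)$ in round $n$ is projected on $[Y_i(x)-\delta_n,Y_i(x)+\delta_n]$. The functions $Y_n$ are defined recursively by (2) with these estimates. The law of an estimate depends only on $n$, $i$ and $x$, and different estimates use independent randomness. Section B.2 shows that the actual run coincides with the idealized one with high probability.

Call an edge $(x,y)$ an *$n$-jump* if $|Y_n(y)-Y_n(x)|\ge\sigma_n/4$. Let $J_n(x)$ be the probability that the edge leaving $x$ is an $n$-jump. Let $\bar g(x)=E|g_1|$ for a family at $x$.

**Lemma 6 (One round).** *There are constants $c_0\in(0,1/2]$, $C_0$ and $\eta_0\le1/6$ such that $\|Y_n-Z_{\theta_n}\|_*\le\eta_n$ implies:*

*(a) all marks are bounded by $C$, and $\|\bar g\|_\Sigma\le C$;*

*(b) $\|Y_{n+1}-Z_{\theta_n}\|_*\le\eta_n^{3/2}$;*

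*(c) $|\mathcal DY_{n+1}|\le Cm_nJ_n$.*

*Proof.* We drop the index $n$ and write $Z=Z_{\theta_n}$. The constants $C$ in this proof do not depend on $\eta_0$ or $N_0$. Take $\eta_0\le e^{-\beta}/4$, so that $Y$ and all its estimates lie in $\mathcal I$. By Lemma 3, $\|Y\|_*\le C$ and $\|Y/Z-1\|_*\le C\eta$.

*Step 1: The marks.* Let $\alpha(x)$ be the probability that a family at $x$ is active. An active family has a member with $|Y(y_i)-Y(x)|\ge\sigma/2-\delta\ge\sigma/4$. Hence

$$\alpha\le mJ\le16m\sigma^{-2}\mathcal EY,\qquad \|\delta^2\alpha\|_\Sigma\le C\eta^2.$$

By exchangeability and Lemma 2(a), the marks are bounded, $\bar g\le C\alpha$, and $\bar g\le C(\mathcal EY+\delta^2\alpha)$. This proves (a).

*Step 2: The residual.* Define $\gamma$ by $E[e^{g_1}Z(y_1)]=(1+\gamma(x))Z(x)$. By exchangeability, the left side is the expectation of $m^{-1}\sum_ie^{g_i}Z(y_i)$. We compare this average with $\Gamma(F')$, where $F'=(Z(y_i))_i$.

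On active families we use Lemma 2(b) with the vector of estimates. On inactive families we use Lemma 2(c) with the vector $(Y(y_i))_i$, whose range is at most $\sigma+2\delta$. Finally, Lemma 2(d) compares $E\Gamma(F')$ with $Z(x)$. Together these give

$$|\gamma|\le C\big(\mathcal E(Y/Z)+\delta^2\alpha+(\sigma+m^{-1/2})\,\mathcal EZ\big).$$

By Lemma 3(a), $\|\gamma\|_\Sigma\le C\eta^2$. In particular $|\gamma|\le1/2$ if $\eta_0$ is small.

*Step 3: Change of measure.* Reweight each step of the marked chain by the probability density

$$\tilde q=\frac{e^{g_1}Z(y_1)}{(1+\gamma(x))Z(x)} .$$

We write $E^Q$ for the new expectation and $Q$ for the resulting kernel on nodes. We have $1/C\le\tilde q\le C$ and $E(\tilde q-1)^2\le C(\bar g+\mathcal EZ+|\gamma|)$. The density of $Q$ is $E[\tilde q\mid y_1]$, so Lemma 4(b) applies. From every node, it gives $E^Q\sum_t|G_t|\le C$ and $E^Q\sum_t|\gamma(x_t)|\le C\eta^2$.

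If $c_0$ and $\eta_0$ are small, Lemma 4(a) now yields

$$E_x^Q\exp\sum_t\big(c_0|G_t|+|\gamma(x_t)|\big)\le2,\qquad E_x\exp\sum_tc_0|G_t|\le2.$$

The product of the densities $\tilde q$ along a path equals $e^GZ(x_H)/\big(Z(x)\prod_t(1+\gamma(x_t))\big)$. It follows that

$$E_x\big[e^{(1+c_0)G}+e^{-c_0G}\big]\le C.\tag{7}$$

Let $Y^+(x)=E_x[e^GZ(x_H)]$ and $U=Y^+/Z$. Then $U(x)=E_x^Q\prod_t(1+\gamma(x_t))\in[0,2]$. The function $U-1$ vanishes at terminal nodes, and $U-QU=\gamma\,QU$. Lemma 4(b) gives $\|U-1\|_*\le C\eta^2$, and so $\|Y^+-Z\|_*\le C\eta^2$. Moreover,

$$|\mathcal DY^+(x)|=|E[(e^{g_1}-1)Y^+(y_1)]|\le C\bar g(x).$$

*Step 4: Truncation.* Let $f=Y^+-Y_{n+1}$, so that $f(x)=E_x[\mathcal R(G)Z(x_H)]$. Write $G=g_1+G'$, where $G'$ is the sum of the later marks. Then

$$\mathcal Df(x)=E_x\big[(\mathcal R(g_1+G')-\mathcal R(G'))Z(x_H)\big].$$

Given $y_1$, the rest of the chain is independent of $g_1$. Lemma 5 and (7) therefore give $|f|\le C\varrho^{-d_n}$ and $|\mathcal Df|\le C\varrho^{-d_n}\bar g$.

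Choose $C_0=2/\log\varrho$. Then $\|Y_{n+1}-Z\|_*\le C\eta^2$, which is at most $\eta^{3/2}$ if $\eta_0$ is small. Also $|\mathcal DY_{n+1}|\le C\bar g\le CmJ$. ∎

Fix these constants and let $N_0=\lceil2C_1/\eta_0\rceil$. Then consecutive targets differ by at most $\eta_0/2$ in $\|\cdot\|_*$. Since $Y_0=Z_0$ and $\eta_0^{3/2}\le\eta_0/2$, induction gives

$$\|Y_n-Z_{\theta_n}\|_*\le\eta_n\quad\text{for all }n.\tag{8}$$

In particular, $0\le Y_n\le2$ and $\|Y_n\|_*\le C$. The definition of $\eta_n$ also gives

$$6^{-(n+1)}\ge\prod_{i\le n}\eta_i\ge\eta_n^{N_0+3}.\tag{9}$$

The next lemma is the reason why a jump can be detected long after it occurs.

**Lemma 7 (Persistence).** *Let $\xi\in\mathbb R^{n+1}$, $0\le b\le\sigma_n/16$ and $0<\mu\le1$. If $\|\mathbf Y(x)-\xi\|_\infty\ge b+\mu$, then*

$$\Pr\nolimits_x\big(\|\mathbf Y(x_t)-\xi\|_\infty\ge b\ \text{ for all }t\ge t(x)\big)\ge\mu\,\eta_n^C.$$

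*Proof.* We show by induction on $i\le n$ that $|Y_i(x)-\xi_i|\ge b+\mu$ implies a lower bound $\kappa_i\mu$, with $\kappa_i\le1$. Since $Y_0$ is constant, we can take $\kappa_0=1$.

Let $i\ge1$ and suppose that $Y_i(x)\ge\xi_i+b+\mu$. The other sign is symmetric. Let $\tau$ be the first time at which $Y_i<\xi_i+b$. Let $\nu$ be the first time at which $|Y_{i-1}-\xi_{i-1}|\ge\sigma_{i-1}/8$. Put

$$T=\min\{\tau,\nu,H\},\qquad A=\{T=\nu\}\cup\{T<\tau\}.$$

An $(i-1)$-jump from a time $t<T$ forces $\nu=t+1$. So the number of such jumps is at most $1_A$, and Lemma 6(c) gives

$$E_x\sum_{t<T}|\mathcal DY_i(x_t)|\le Cm_{i-1}\Pr(A).$$

Off $A$ we have $Y_i(x_T)\le Y_i(x)-\mu$, and on $A$ we have $Y_i(x_T)\le Y_i(x)+2$. Optional stopping gives

$$0\le-\mu(1-\Pr(A))+(2+Cm_{i-1})\Pr(A).$$

Hence $\Pr(A)\ge\mu/(Cm_{i-1})$.

On $A$, the distance from $\mathbf Y$ to $\xi$ is at least $b$ up to and including time $T$. Moreover, either $T=H$ or $T=\nu$. In the second case $|Y_{i-1}(x_T)-\xi_{i-1}|\ge b+\sigma_{i-1}/16$, and the induction hypothesis applies at $x_T$. We can therefore take

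$$\kappa_i=\kappa_{i-1}\sigma_{i-1}/(Cm_{i-1})\ge\kappa_{i-1}\eta_{i-1}^C.$$

Now use (9). ∎

From now on, let $B_n=(\ell+2)/\eta_n$.

**Lemma 8 (Jump sampler).** *Let $\psi$ be a bounded function on edges that vanishes outside the $n$-jumps. The output of $\mathrm{Search}(x,[l,r])$ satisfies*

$$E\sum_{\text{output edges}}\psi=E_x\sum_{t=l}^{r-1}\psi(x_t,x_{t+1}).\tag{10}$$

*The expected number of estimates and simulated paths, and the second moment of the number of output edges, are at most $B_n^C$. These counts include the restarts but not the work inside estimates.*

*Proof.* We drop the index $n$ from $\sigma_n$ and $\delta_n$. Since $\eta_n\le1/6$, we have $a_j+\delta\le\sigma/16$ for $j\le\ell+1$, and $a_0-2\delta\ge\sigma/64$.

*Step 1: The counts.* Count is called at a node $z$ only after a positive test with some index $j\ge1$. So $\|\mathbf Y(z)-\xi\|_\infty\ge a_j-\delta$. Every test in $\mathcal T$ has a smaller index, and is positive whenever the true distance is at least $a_j-2\delta$. By Lemma 7, each count is geometric with success probability at least $p_0=\delta\eta_n^C$.

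*Step 2: Unbiasedness.* Repeated halving of $[l,r]$ gives a binary tree of intervals, of depth at most $\ell$. Each interior time is the midpoint of exactly one interval, whose depth determines the test index. We may therefore draw all tests of the current call in advance.

For an interval $I$ of the tree, define two events.

- $L_I$: the midpoint test is negative at every strict ancestor that contains $I$ in its right half.
- $R_I$: test $0$ is positive, and the midpoint test is positive at every other strict ancestor.

The search reaches $I$ exactly on $L_I\cap R_I$. At that moment $\mathcal T$ lists the tests that define $R_I$. The tests of $L_I$ are at times at most $\min I$, and those of $R_I$ are at times at least $\max I$.

Let $I$ have midpoint $t$, and let $A_I$ be the event that $L_I$ holds and the test at $t$ is positive. Condition on $\xi$, on the path up to $t$, and on $A_I$. By the Markov property, the probability of $R_I$ is the success probability of one attempt of Count. The conditional expected number of restarts at $t$ is therefore exactly one. By induction on $r-l$, these restarts contribute

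$$E\Big[1_{A_I}\sum_{t\le s<\max I}\psi(x_s,x_{s+1})\Big]$$

to the left side of (10).

Now let $I=[s,s+1]$. On $L_I$, the node $x_s$ is either $x$ or has a negative test, so $\|\mathbf Y(x_s)-\xi\|_\infty\le\sigma/16$. If $\psi(x_s,x_{s+1})\ne0$, then $\|\mathbf Y(x_{s+1})-\xi\|_\infty\ge3\sigma/16$, and test $\ell+1$ is positive. The same cancellation shows that direct output of this edge contributes $E[1_{L_I}\psi(x_s,x_{s+1})]$.

Fix $s$. The event $L_{[s,s+1]}$ and the events $A_I$, over the ancestors $I$ that contain $[s,s+1]$ in their right half, partition the sample space. Indeed, $A_I$ says that $I$ is the highest such ancestor with a positive test. Summing the contributions proves (10).

*Step 3: The number of calls.* Let $I'$ be an interval of the tree. A call on $I'$, other than the initial call, is a restart at an ancestor $I$ that contains $I'$ in its right half, or descends from such a restart. The corresponding events $A_I$ are disjoint. So the induction of Step 2 also gives, for every $f\ge0$,

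$$E\sum_{\text{calls on }I'}f(\text{starting node})\le E_xf(x_{\min I'}).$$

Say that a call is *live* if its test $0$ is positive. This requires $\mathbf Y$ to move by at least $\sigma/64$ between the two ends of its interval. Intervals of equal depth do not overlap. By Chebyshev's inequality and Lemma 3(a), the expected number of live calls is at most

$$S=C(\ell+1)(n+1)\sigma^{-2}.$$

The *children* of a call are its restarts and the edges it outputs directly. Only live calls have children, and a live call uses Count at most $\ell+1$ times. Given that a call is live, its number of children has mean at most $(\ell+1)/p_0$ and second moment at most $2(\ell+1)^2/p_0^2$.

Hence the expected numbers of calls, of attempts in Count, and of output edges are each at most $S'=1+S(\ell+1)/p_0$. This holds for every starting node and interval. Each call or attempt uses one path and at most $(\ell+3)(n+1)$ estimates.

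*Step 4: The second moment.* Let $O$ be the number of output edges. Two distinct outputs come from distinct children of their last common call. Given the path, tests and counts of that call, its children are independent, and each yields at most $S'$ outputs on average. Thus

$$E[O(O-1)]\le S\cdot2(\ell+1)^2p_0^{-2}\cdot S'^2.$$

By (9), all these bounds are at most $B_n^C$. ∎

**Lemma 9.** *If $M_n$ is a large enough power of $B_n$, then $\mathrm{Sample}_{n+1}(x)$ has mean $Y_{n+1}(x)$ and second moment at most $\eta_n^{-C}$. On average it uses at most $B_n^C$ estimates and paths, not counting the work inside estimates.*

*Proof.* Let $f(y,g)$ be bounded. For an edge $(x',y')$, let $\psi(x',y')$ be the expected integral of $f$ against the mass that this edge creates in Mark. If $1\in\mathcal B$, then $|Y_n(y')-Y_n(x')|\ge\sigma_n/2-2\delta_n\geq\sigma_n/4$. So $\psi$ vanishes outside the $n$-jumps.

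If $\mathcal B$ is empty, the family is inactive and all its marks vanish. For $y'\sim P(\cdot\mid x')$, exchangeability therefore gives

$$E\psi(x',y')=E\Big[\frac{1\{1\in\mathcal B\}}{|\mathcal B|}\sum_i|g_i|f(y_i,g_i)\Big]=E\big[|g_1|f(y_1,g_1)\big].$$

By Lemma 8, the output of $\mathrm{Mark}(x)$ satisfies

$$E[w\,f(y,g)]=E_x\sum_t|G_t|\,f(x_{t+1},G_t).\tag{11}$$

In particular, $Ew\le\|\bar g\|_\Sigma\le C$. One run of step 1 creates mass at most $Cm_nO$, whose second moment is at most $B_n^C$. Taking $M_n$ at least this large gives $\operatorname{Var}w\le1$, and so $Ew^2\le C$.

Apply (11) $d$ times and use the Markov property. The $d$th term returned by Sample has mean

$$E_x\sum_{t_1<\dots<t_d}q_d(G_{t_1},\dots,G_{t_d})\,e^{-\beta\theta_nR}.$$

Here we use that $q_d$ vanishes when one of its arguments does. By (2) and (3), these means sum to $Y_{n+1}(x)$.

Since $0\le b_j\le1$ and the marks are bounded, $|q_d(g_1,\dots,g_d)|\le\prod_i(e^{|g_i|}-1)\le C^d\prod_i|g_i|$. So the $d$th term has second moment at most $C^d$. As $d_n\le C\log(1/\eta_n)$, the moment bound follows. The cost bound follows from Lemma 8. ∎

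### B.2 Proof of Theorem 1

In round $n$, let each average contain $\lceil4\eta_n^{-C}\delta_n^{-2}\rceil$ samples, where $C$ is the exponent in Lemma 9. By Chebyshev's inequality, an average is off by more than $\delta_n$ with probability at most $1/4$. By Hoeffding's inequality, the median of $K$ averages is off with probability at most $e^{-K/8}$.

Let $T_n$ be the largest expected total number of estimates and paths used by $\mathrm{Sample}_i(x)$, over $i\le n$ and all $x$, in the idealized run. This count includes all nested work. Lemma 9 gives $1+T_{n+1}\le KB_n^C(1+T_n)$, with $T_0=0$.

We have $N\le C\log\log(1/\varepsilon)$ and $\eta_N\ge\varepsilon^C$. By (9), the whole idealized run uses on average at most

$$T=K^{N+1}(\ell+2)^{CN}\varepsilon^{-C}$$

estimates and paths. Each path costs at most $H$ simulator calls.

Take $K=\lceil C_2\log(H/\varepsilon)\rceil$. Then $\log T\le C(1+\log C_2)\log(H/\varepsilon)$, so $Te^{-K/8}\le1/8$ for a large constant $C_2$. Each estimate fails with probability at most $e^{-K/8}$ given the history at its start. By a union bound, with probability at least $7/8$ no projection in the idealized run changes a median.

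We abort the actual run once it exceeds $8T$ estimates and paths. By Markov's inequality, the idealized run exceeds this budget with probability at most $1/8$. Driven by the same randomness, the two runs therefore coincide with probability at least $3/4$.

In that case, (8) gives $|\hat Y-Z_1(x_0)|\le\eta_N+\delta_N\le2\eta_N$. The function $\beta^{-1}\log$ is $(4e^\beta/\beta)$-Lipschitz on $\mathcal I$, so the output is within $\varepsilon$ of $W_1(x_0)=V_1^\pi(s_1)$.

The number of simulator calls is at most $8TH$. We have $K\le C\log H\log(1/\varepsilon)$, $\ell+2\le C\log H$ and $(\log\log(1/\varepsilon))^2\le\log(1/\varepsilon)$. This gives the first bound of the theorem. The second follows from $ab\le a^2+b^2$ with $a=\log\log H$ and $b=\log\log(1/\varepsilon)$. ∎

## Appendix C: Proof of Theorem 2

All instances are finite trees in which each node moves to a uniformly random child. Each leaf moves deterministically to one of two states with known rewards, after which no reward is collected. Only these leaf transitions are unknown. So an informative simulator call is a query for the payoff of one leaf.

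### C.1 Proof of Part (a)

**Step 1: Constructing the hard instances.** Fix a large integer $k$ and let $q=k^3$. A *gadget* of type $b\in\{-1,1\}$ is a tree with $q^2$ layers of two-step blocks, followed by a final step.

A block is a node with three children, each of which has two children. The six grandchildren receive hidden increments. One uniformly chosen child gives the increment $b$ to both of its children. Each of the other two gives $0$ and $-b$ in random order. All blocks are independent. Under either type, each of $-1,0,1$ appears twice, and the increment of a fixed grandchild is uniform.

After the last layer, let $X$ be the sum of the increments along the path, and let $\bar X$ be its projection on $[-q,q]$. The node then has $4q$ children, called *exits*. A uniformly random set of $2q+\bar X$ of them is labelled high, and the rest are labelled low.

A level-$0$ tree is a leaf, with payoff $\Delta_0$ if high and $0$ if low. A level-$j$ tree of type $b$ is a gadget of type $b$ with an independent level-$(j-1)$ tree at each exit. High exits receive the type with the larger value, and low exits the other type. The random choices only permute children, so the value of a level-$j$ tree depends only on its type. Let $\Delta_j$ be the absolute difference of the two values.

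**Step 2: Bounding the value gap.** Consider one gadget and write $\Delta=\Delta_{j-1}$. Let $W\in[0,\Delta]$ be the value function minus the value of a low exit. Let $M$ be the conditional probability of reaching a high exit, which equals $1/2$ at the root. We use the norms of Appendix A on the gadget.

The derivative $u'$ is Lipschitz, so Lemma 1 applies. As in Lemma 3(c), $\|W\|_*\le2\Delta$. Hence $\|\mathcal DW\|_\Sigma\le\frac L2\|\mathcal EW\|_\Sigma\le C\Delta^2$. The function $W-\Delta M$ has the same drift and vanishes at the exits, so $\|W-\Delta M\|_*\le C\Delta^2$. By (6) and Lemma 3(a),

$$W(\text{root})=\frac\Delta2-E\sum_t\Pi\big(\Delta M(x_{t+1})\mid x_t\big)+O(\Delta^3),$$

uniformly in $q$.

Each step of $M$ is either constant or two-valued, with probability $p\in[1/4,3/4]$ on the upper value. For a two-valued variable with spread $d$ and variance $v=p(1-p)d^2$, Assumption 2 gives

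$$\Pi=\min_{0\le\lambda\le d}\tfrac12\big(p\beta_+(d-\lambda)^2+(1-p)\beta_-\lambda^2\big)+O(d^3)=\kappa(p)v+O(v^{3/2}),$$

where

$$\kappa(p)=\frac{\beta_+\beta_-}{2(p\beta_++(1-p)\beta_-)}.$$

The error terms again sum to $O(\Delta^3)$. Since $\beta_+\ne\beta_-$, the function $\kappa$ is strictly monotone.

At block boundaries, $M$ is a nondecreasing function of the partial sum of increments. This function and the law of the partial sums are the same for both types. So the final step contributes equally under both types.

Consider a block at whose end the three values of $M$ have consecutive gaps $d_1,d_2\ge0$. The total variance of $M$ over the block is $v=\frac29(d_1^2+d_1d_2+d_2^2)$. Its second step has $p=1/2$ and expected variance $d_1^2/6$ or $d_2^2/6$, which is at most $3v/4$. So the first step has variance at least $v/4$. It has $p=1/3$ for type $1$ and $p=2/3$ for type $-1$.

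Because $\kappa(1/2)$ lies between $\kappa(1/3)$ and $\kappa(2/3)$, the $\kappa$-weighted variances of the block under the two types differ by at least $|\kappa(1/3)-\kappa(2/3)|\,v/4$. The sign is the same for all blocks. The expected sum of the block variances is $\operatorname{Var}(\bar X/(4q))$, which is at least $c$ for large $q$ by the central limit theorem. Therefore

$$c\Delta^2-C\Delta^3\le\Delta_j\le C\Delta^2.$$

For a small constant $\Delta_0$, this gives $\frac c2\Delta_{j-1}^2\le\Delta_j\le\Delta_{j-1}$. Hence $\Delta_j\ge c_1^{2^j}$ for some constant $c_1\in(0,1)$.

**Step 3: A few exits reveal little about the type.** Fix at most $k$ exits of a gadget. Their paths from the root branch at fewer than $k$ nodes. A block on these paths that contains no branching is crossed through a single grandchild, whose increment is uniform under both types. So we can couple the two types in such a way that each relevant sum $X$ differs by at most $2k$.

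Given these sums, the probability of a pattern of labels is a product of at most $k$ factors of the form $(2q\pm\bar X-i)/(4q-i')$, with $0\le i,i'<k$. Each numerator is at least $q/2$. The probabilities of the pattern under the two types thus differ by a factor of at most $(1+4k/q)^k\le e^{4/k}$.

Consequently, given the labels of fewer than $k$ exits, the conditional probabilities $p_1$ and $p_{-1}$ that a further exit is high satisfy

$$|p_1-p_{-1}|\le e^{8/k}-1\le16/k.\tag{12}$$

**Step 4: Removing one level.** Draw the type of a level-$J$ tree uniformly. Suppose that a procedure queries on average at most $N$ distinct exit labels of level-$j$ gadgets. We simulate it using queries to the types of these gadgets. Given the types, the labels in different gadgets are independent of each other and of the higher levels.

For each of the first $k$ queries in a gadget, draw $U$ uniformly from $[0,1]$ and answer "high" if $U<p_b$, where $b$ is the type. We need to query $b$ only when $U$ lies between $p_1$ and $p_{-1}$. At the $(k+1)$st query in a gadget, we query $b$. Whenever $b$ is known, we sample from the exact conditional law.

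The answers have the correct joint law. By (12), the expected number of type queries is at most $16N/k+N/k=17N/k$.

The types of level-$j$ gadgets correspond to the exit labels of level-$(j+1)$ gadgets. After $J$ such reductions, an algorithm with $N$ leaf queries becomes a procedure that reads the root type with probability at most $N(17/k)^J$. When it does not read the type, its output is independent of it. To be correct with probability $3/4$, it therefore needs $N\ge\frac12(k/17)^J$.

**Step 5: Choosing the parameters.** Take $J=\lfloor\log_2\log H\rfloor-C$, with an integer constant large enough that $c_1^{2^J}>2/H$. Take $k=\lfloor(H/(4J))^{1/6}\rfloor$. The instance needs $J(2k^6+1)+2\le H$ steps. An estimate within $1/H$ identifies the root type, so

$$N_u(H,1/H)\ge\tfrac12(k/17)^J=H^{(1/6-o(1))\log_2\log H}.\qquad∎$$

### C.2 Proof of Part (b)

Let $\phi(z)=\sup_{|t|\le1}\{u(t)-zt\}$. For $X\in[0,1]$ and any probability density $\Lambda$, definition (1) gives

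$$\rho(X)\le E[\Lambda X]+E\phi(\Lambda).\tag{13}$$

The function $\phi$ vanishes on the nondegenerate interval $\partial u(0)$, which contains $1$. Pick $z_0\in\partial u(0)\cap[1/2,3/2]$ with $z_0\ne1$.

Take a $d$-ary tree of depth $n=H-2$. At each node, one independently and uniformly chosen child is special. Let $Q$ give the special child density $z_0$, and the other children density $1-(z_0-1)/(d-1)$. We choose $d$ so that the penalties in (13) sum to at most $1/4$.

- Under Assumption 2, $u(t)\le t-ct^2$ on $[-1,1]$, so $\phi(z)\le C(z-1)^2$. The penalty per step is at most $C/d^2$, and $d=\lceil C\sqrt n\rceil$ suffices.
- If $u'(0+)<1<u'(0-)$, choose $z_0$ with $2-z_0\in\partial u(0)$ as well, and take $d=2$. The penalty is zero.

The number of special nodes on a path is $\mathrm{Bin}(n,1/d)$ under $P$ and $\mathrm{Bin}(n,z_0/d)$ under $Q$. Call a leaf *bad* if this number is closer to $z_0n/d$ than to $n/d$. By the Chernoff bound, $P(\text{bad})$ and $Q(\text{not bad})$ are both at most $e^{-cn/d}$.

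Give payoff $0$ to bad leaves and $1$ to the others. Iterating (13) shows that the value is at most $1/4+e^{-cn/d}\le1/2$ for large $H$. The instance with payoff $1$ at every leaf has value $1$. So an estimate within $1/5$ distinguishes the two.

Over the choice of special children, each fixed leaf is bad with probability at most $e^{-cn/d}$. Run an algorithm with $N$ queries on both instances with the same internal randomness. The runs differ only if one of the $N$ leaves queried on the all-ones instance is bad. This has probability at most $Ne^{-cn/d}$, and success probability $3/4$ on both instances requires it to be at least $1/2$. Hence $N\ge\frac12e^{cn/d}$, which gives both bounds. ∎
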